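\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{geometry}
\usepackage[colorlinks, citecolor=red]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\rms}[1]{[\![#1]\!]}
\newcommand{\xin}{x^{\mathrm{in}}}
\newcommand{\xout}{x^{\mathrm{out}}}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Multilevel momentum for GAVE]{Nearly optimal acceleration for monotone generalized absolute value equations by multilevel momentum}
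\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study momentum acceleration for the generalized absolute value equation $Ax-B|x|=b$ in the monotone case, where $A$ has full rank and $\|A^\dagger B\|_2\le 1$. We assume that the equation is solvable and has a finite condition number $\kappa$. For non-square $A$, this number refers to the equation projected onto the row and column spaces of $A$. No gap between the singular values of $A$ and $B$ is required. We propose a multilevel method in which Polyak steps with momentum track logarithmically many consistent linear systems at different rates. It attains relative error $\varepsilon$ with $O(\kappa\log^4(2\kappa)\log(2\kappa/\varepsilon))$ matrix--vector products. Up to logarithmic factors, this is the optimal cost for linear systems. The method converges linearly in expectation under sketching, and it has an accelerated row-action version. We also prove that adding momentum directly to the randomized iterative method is not enough. The adaptive heavy-ball rule can diverge for $A=I$ and arbitrarily small $B$. Without sketching, every deterministic rule that combines past search directions, with coefficients computed from the matrices and residuals, needs $\Omega(\kappa^2\log(1/\varepsilon))$ iterations in the worst case.
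\end{abstract}

\maketitle

\let\thefootnote\relax\footnotetext{Key words: absolute value equations, Polyak step-size, momentum, randomized Kaczmarz, horizontal linear complementarity problem, complexity}

\let\thefootnote\relax\footnotetext{Mathematics subject classification (2020): 65F10, 65H10, 68W20, 90C33, 90C60}

\section{Introduction}

Given $A,B\in\R^{m\times n}$ and $b\in\R^m$, the generalized absolute value equation (GAVE) asks for a vector $x\in\R^n$ with
\begin{equation}\label{gave}
F(x):=Ax-B|x|-b=0,
\end{equation}
where the absolute value is taken entrywise. Linear systems and linear complementarity problems (LCPs) are both special cases~\cite{Mangasarian2006}. Conditions for unique solvability and error bounds can be found in~\cite{Wu2021,Zamani2023,Xie2025}, and~\cite{Hladik2024} surveys the subject.

Many solvers, such as the Picard iteration~\cite{Rohn2014}, Douglas--Rachford splitting~\cite{ChenYuHan2023} and alternating projections~\cite{Alcantara2023,AlcantaraLee}, solve a linear system in every step. The randomized iterative method (RIM) of Xie, Qi and Han~\cite{Xie2025} avoids this cost and accepts non-square matrices. Chen, Zhang, Han and Xie~\cite{Chen2026} equipped it with the Polyak step-size, obtaining the method RIM-PS. Both methods converge linearly when there is a sufficient gap between the smallest singular value of $A$ and the largest singular value of $B$, after a weighting that depends on the sketch. Their iteration bounds are quadratic in the condition number of $A$. A recent coordinate method~\cite{WangXia2026} treats the case in which $B=I$ and $F$ itself is a monotone map.

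For linear systems, momentum removes the quadratic dependence. The Polyak step-size~\cite{Polyak1987} combined with adaptive heavy-ball momentum, or with Gearhart--Koshy acceleration, gives methods of conjugate gradient type~\cite{Zeng2024,Goujaud2022,Rieger2023}. Nesterov's momentum accelerates the randomized Kaczmarz method~\cite{LiuWright2016,AllenZhu2016}. The paper~\cite{Chen2026} closes by asking whether momentum can be added to RIM-PS without losing convergence. Behind this lies a quantitative question: can a GAVE be solved at the cost of a linear system with the same condition number?

In this paper, we answer these questions for solvable GAVEs in which $A$ has full rank, $\|A^\dagger B\|_2\le1$, and the condition number $\kappa$ defined in~\eqref{mu} is finite. For square matrices, these are exactly the monotone horizontal LCPs that have a unique solution for every right-hand side. In that case $\kappa$ is $\|A\|_2+\|B\|_2$ times the Lipschitz constant of the solution as a function of $b$. Our results, all in exact arithmetic, are as follows.
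\begin{enumerate}[label=(\arabic*)]
\item A multilevel momentum method converges linearly on this whole class, for every finite sketching distribution with $\E[SS^\top]$ positive definite (Theorem~\ref{thm:conv}).
\item Without sketching, it needs $O(\kappa\log^4(2\kappa)\log(2\kappa/\varepsilon))$ products with $A$, $A^\top$ and $B$ (Theorem~\ref{thm:cost}). This is our main result. Already for $B=0$, deterministic methods need $\Omega(\kappa\log(1/\varepsilon))$ products in the worst case when $\kappa$ and the dimension are large~\cite{Nemirovsky1992}. The same theorem gives a row-action version that extends the accelerated Kaczmarz bound to GAVEs.
\item Adding momentum directly to RIM-PS fails in two ways. The adaptive heavy-ball rule diverges on examples with $A=I$ and arbitrarily small $B$ (Proposition~\ref{prop:diverge}). Moreover, no deterministic rule that combines the unsketched directions $A^\top F(x^i)$, using the matrices and residuals to choose its coefficients, improves on order $\kappa^2$ over the class (Theorem~\ref{thm:lower}).
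\end{enumerate}

The closest known approach is to apply a restarted Halpern iteration~\cite{Diakonikolas2020} to the Picard map and to evaluate this map by conjugate gradients. Up to logarithms, its cost bound is the product of the condition number of $A$ and that of the fixed-point problem. This product is $O(\kappa)$ when $A$ is well conditioned, as for a suitably scaled LCP in standard form, and also when $\|B\|_2\le\sigma_{\min}(A)$. In general, however, both factors can have order $\kappa$. To our knowledge, no bound nearly linear in $\kappa$ was known for the whole class.

Several ingredients of our method have been used elsewhere. These are the regularized Kaczmarz system~\cite{Herman1980}, the approximation of an inverse square root by a sum of resolvents~\cite{Hale2008}, the updating of different terms at different rates~\cite{GearWells1984,Lan2016}, restarts under an error bound~\cite{Diakonikolas2020,Applegate2023}, and the analysis of delays through a virtual iterate~\cite{Mania2017}. The new point is that each resolvent can be refreshed at a rate inversely proportional to its cost without destroying stability.

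Section~\ref{sec:prelim} collects notation, assumptions and auxiliary results. Section~\ref{sec:method} describes and analyzes the multilevel method. Section~\ref{sec:lower} proves the two negative results, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Basic notations and preliminaries}\label{sec:prelim}

\subsection{Basic notations}

We write $A^\dagger$, $A_{i,:}$, $\|A\|_2$, $\|A\|_F$ and $\sigma_{\min}(A)$ for the pseudoinverse, the $i$-th row, the spectral norm, the Frobenius norm and the smallest nonzero singular value of $A$. The notation $D\in[-I,I]$ means that $D$ is diagonal with entries in $[-1,1]$. For any $x,x'\in\R^n$ there is such a $D$ with $|x|-|x'|=D(x-x')$. Throughout,
\[
\cR:=\Range(A^\top),\qquad C:=A^\dagger B,\qquad G(x):=A^\dagger F(x).
\]
Both $C$ and $G$ take values in $\cR$. Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

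\subsection{Polyak step-size with momentum}

Let $Mz=s$ be a consistent linear system and let $S_0,S_1,\dots$ be sketching matrices. The adaptive heavy-ball method of~\cite{Zeng2024} sets $r^i=S_i^\top(Mz^i-s)$, $q^i=M^\top S_ir^i$ and
\begin{equation}\label{hb}
p^i=q^i-\frac{\langle q^i,p^{i-1}\rangle}{\|p^{i-1}\|_2^2}\,p^{i-1},
\qquad
z^{i+1}=z^i-\frac{\|r^i\|_2^2}{\|p^i\|_2^2}\,p^i .
\end{equation}
A step with $r^i=0$ leaves $z$ and $p$ unchanged, and the first nontrivial step uses $p^i=q^i$. Taking $p^i=q^i$ in every step gives the Polyak step-size without momentum. One can also view~\eqref{hb} as a Gearhart--Koshy search over the current direction and the previous step.

We shall apply~\eqref{hb} to $M_\lambda:=[\,A\ \ \lambda I\,]\in\R^{m\times(n+m)}$ with $\lambda>0$. This matrix has full row rank, and its singular values lie in $[\lambda,\lambda+\|A\|_2]$. Hence $M_\lambda z=s$ is consistent for every $s$. The first $n$ entries of its minimum-norm solution $M_\lambda^\dagger s$ form the vector $(A^\top A+\lambda^2I)^{-1}A^\top s$.

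\begin{definition}
An \emph{$\eta$-solver at level $\lambda$} is a procedure that, given $s\in\R^m$, returns $z\in\Range(M_\lambda^\top)$ with $\E\|z-M_\lambda^\dagger s\|_2^2\le\eta^2\|M_\lambda^\dagger s\|_2^2$. Each call uses fresh randomness, if it uses any.
\end{definition}

The next lemma records known facts in the form that we need.

\begin{lemma}\label{lem:solver}
Let $\eta\in(0,1/2]$. Each of the following methods for $M_\lambda z=s$, started at zero, is an $\eta$-solver at level $\lambda$.
\begin{enumerate}[label=(\roman*)]
\item Iteration~\eqref{hb} with $S_i=I$, run for $O((1+\|A\|_2/\lambda)\log(1/\eta))$ steps.
\item Iteration~\eqref{hb} with independent sketches from a finite distribution on nonzero matrices for which $\E[SS^\top]$ is positive definite, run for $\lceil 2\log(1/\eta)/(\lambda^2h_\lambda)\rceil$ steps. Here $h_\lambda>0$ is the smallest eigenvalue of $\E[SS^\top/\|S^\top M_\lambda\|_2^2]$.
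\item The accelerated randomized Kaczmarz method of~\cite{AllenZhu2016}, run for $O((m+\sqrt m\|A\|_F/\lambda)\log(1/\eta))$ steps. Each step reads one row of $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $M=M_\lambda$ and $z^*=M^\dagger s$. All iterates lie in $\Range(M^\top)$.

(i) With $z=M^\top y$, the iteration is the conjugate gradient method for $MM^\top y=s$, and $\|z-z^*\|_2$ is the energy norm of its error. The Chebyshev bound~\cite{Saad2003} gives $\|z^i-z^*\|_2\le2\exp(-2i/(1+\|A\|_2/\lambda))\|z^*\|_2$.

(ii) By induction, $z^i-z^*$ is orthogonal to $p^{i-1}$ and $\langle z^i-z^*,p^i\rangle=\|r^i\|_2^2$. A nontrivial step therefore has $p^i\ne0$ and reduces the squared error by
\[
\frac{\|r^i\|_2^4}{\|p^i\|_2^2}\ge\frac{\|r^i\|_2^4}{\|q^i\|_2^2}\ge\frac{\|r^i\|_2^2}{\|S_i^\top M\|_2^2}.
\]
The conditional expectation of the last term is at least $h_\lambda\lambda^2\|z^i-z^*\|_2^2$.

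(iii) Let $f$ be $\sigma$-strongly convex with coordinate smoothness constants $L_i$. By~\cite{AllenZhu2016}, accelerated coordinate descent reduces the expected optimality gap of $f$ by the factor $\eta^2$ in $O(\sum_i\sqrt{L_i/\sigma}\,\log(1/\eta))$ steps. Apply this to $f(y)=\frac12\|M^\top y\|_2^2-s^\top y$, with $\sigma=\lambda^2$ and $L_i=\|A_{i,:}\|_2^2+\lambda^2$. The gap equals $\frac12\|M^\top y-z^*\|_2^2$, and $\sum_i\|A_{i,:}\|_2\le\sqrt m\|A\|_F$. If the images of the iterates under $M^\top$ are stored, a step needs only one row.
\end{proof}

\subsection{Randomized iterative method for GAVE}\label{sec:rim}

RIM freezes $|x|$ at the current point and takes one sketched gradient step,
\[
x^{k+1}=x^k-\alpha_kA^\top S_kS_k^\top F(x^k).
\]
RIM-PS with unit relaxation uses $\alpha_k=\|S_k^\top F(x^k)\|_2^2/\|A^\top S_kS_k^\top F(x^k)\|_2^2$. The immediate way to add momentum is to run~\eqref{hb} with $M=A$, replacing $s$ by $B|x^k|+b$ before each step. We call this \emph{RIM-PS with adaptive momentum}. Since $s$ now changes, the orthogonality used in Lemma~\ref{lem:solver} is lost.

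\subsection{Useful assumptions and lemmas}

Define
\begin{equation}\label{mu}
\mu:=\min_{D\in[-I,I]}\ \min_{h\in\cR,\ \|h\|_2=1}\|A(I-CD)h\|_2,
\qquad
\kappa:=\frac{\|A\|_2+\|B\|_2}{\mu}.
\end{equation}
Note that $A(I-CD)=AA^\dagger(A-BD)$. If $A$ is square and nonsingular, then $1/\mu=\max_D\|(A-BD)^{-1}\|_2$ is the usual error-bound constant~\cite{Zamani2023,Xie2025}. In this case $\mu>0$ holds exactly when~\eqref{gave} has a unique solution for every $b$~\cite{Wu2021}. For non-square $A$, the number $\mu$ belongs to the projected equation and can be smaller than $\min_D\sigma_{\min}(A-BD)$. Since $(I-CD)h\in\cR$ and $D=0$ is admissible, we always have
\begin{equation}\label{mubounds}
\sigma_{\min}(A)(1-\|C\|_2)\le\mu\le\sigma_{\min}(A).
\end{equation}

\begin{assumption}\label{ass}
The matrix $A$ has rank $\min\{m,n\}$, $\|C\|_2\le1$, and $\mu>0$. If $m>n$, then~\eqref{gave} is solvable.
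\end{assumption}

\begin{example}\label{ex:gap}
Suppose that $A$ has full rank and $\|B\|_2<\sigma_{\min}(A)$. Then $\|C\|_2<1$, and~\eqref{mubounds} gives $\mu\ge\sigma_{\min}(A)-\|B\|_2$. The weighted gap conditions of~\cite{Xie2025,Chen2026} reduce to this case after~\eqref{gave} is multiplied by a nonsingular matrix. For $m=n$, such a multiplication does not change $C$.
\end{example}

\begin{example}
For $U,V\in\R^{n\times n}$, the horizontal LCP asks for $p,q\ge0$ with $Up-Vq=b$ and $p^\top q=0$. Setting $x=p-q$ turns it into~\eqref{gave} with $A=(U+V)/2$ and $B=(V-U)/2$. The problem is called monotone if $Up=Vq$ implies $p^\top q\ge0$ for all $p,q\in\R^n$. Equivalently, $Au=Bv$ implies $\|u\|_2\le\|v\|_2$, which says that $A$ is nonsingular and $\|C\|_2\le1$. This explains our use of the word monotone. The map $F$ itself need not be monotone, and $\|B\|_2$ can be far larger than $\sigma_{\min}(A)$.
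\end{example}

We shall twice use the standard fact that a continuous, strongly monotone map on a Euclidean space has a zero.

\begin{lemma}\label{lem:basic}
Suppose that Assumption~\ref{ass} holds, and fix $\xin\in\R^n$. For all $x,x'\in\xin+\cR$ there is $D\in[-I,I]$ with $G(x)-G(x')=(I-CD)(x-x')$, and
\begin{equation}\label{coco}
\langle G(x)-G(x'),x-x'\rangle\ge\tfrac12\|G(x)-G(x')\|_2^2 .
\end{equation}
Moreover, \eqref{gave} has exactly one solution $x^*$ in $\xin+\cR$.
\end{lemma}

\begin{proof}
The identity holds because $A^\dagger A$ is the identity on $\cR$. It implies $\|(x-x')-(G(x)-G(x'))\|_2\le\|x-x'\|_2$, and squaring gives~\eqref{coco}. Uniqueness follows from the identity and $\mu>0$.

For $m>n$ we have $\cR=\R^n$, and existence is assumed. Let $m\le n$. For $\gamma>0$, strong monotonicity provides $x_\gamma\in\xin+\cR$ with $G(x_\gamma)+\gamma(x_\gamma-\xin)=0$. Then
\[
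\mu\|x_\gamma-\xin\|_2\le\|A\|_2\big(\gamma\|x_\gamma-\xin\|_2+\|G(\xin)\|_2\big),
\]
so $x_\gamma$ stays bounded as $\gamma\to0$. Any limit point is a zero of $G$, and hence of $F=AG$.
\end{proof}

Our iteration will be stable in a weighted norm, whereas $\mu$ is defined in the Euclidean norm. The next lemma lets us pass between them at only logarithmic cost. Its proof follows the idea of bounding an operator norm by a Bernstein-type inequality, as in~\cite{Browder1971}.

\begin{lemma}\label{lem:markov}
Let $Y$ be a linear operator on a finite-dimensional real inner product space, and let $q\ge1$ be an integer. Suppose that $\langle Yh,h\rangle\ge0$ for all $h$ and $\|Y^i\|\le2^q$ for all $i\ge0$. Then $\|Y\|\le24q$.
\end{lemma}

\begin{proof}
For unit vectors $h,h'$, put $f(\tau)=\langle \exp(-\tau Y)h,h'\rangle$. The norm of $\exp(-\tau Y)h$ is nonincreasing in $\tau$, so $|f(\tau)|\le1$ for $\tau\ge0$. Let $P$ be the Taylor polynomial of $f$ at zero of degree $q$. For $0\le\tau\le q/6$,
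\[
|f(\tau)-P(\tau)|\le2^q\sum_{i>q}\Big(\frac{\mathrm e\tau}{i}\Big)^i\le2^q\sum_{i>q}2^{-i}=1 .
\]
Thus $|P|\le2$ on $[0,q/6]$. Markov's inequality for polynomials on this interval gives
\[
|\langle Yh,h'\rangle|=|P'(0)|\le\frac{2q^2}{q/6}\cdot2=24q.\qedhere
\]
\end{proof}

\section{Multilevel momentum for GAVE}\label{sec:method}

We first explain the design. The unsketched RIM direction is $A^\top F=A^\top A\,G$, so it weights a singular direction of $A$ by $\sigma^2$. We would like the weight to be about $\sigma$. A sum of the terms $\lambda\sigma^2/(\sigma^2+\lambda^2)$ over dyadic values of $\lambda$ has this size. By Lemma~\ref{lem:solver}, the term with parameter $\lambda$ costs about $\|A\|_2/\lambda$ products, so computing every term in every step would cancel the gain. However, an expensive term carries a proportionally small factor $\lambda$. We therefore refresh it proportionally less often.

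Given $\nu>0$ and an integer $J\ge1$, set
\begin{equation}\label{par}
\begin{gathered}
K=2^J,\qquad \lambda_j=2^{J-j}\nu\quad(0\le j\le J),\qquad t=\frac1{16J},\qquad\gamma=\frac1{5000KJ},\\
\theta=1-t\gamma,\qquad N=\frac5{t\gamma},\qquad\eta=\gamma^3 .
\end{gathered}
\end{equation}
Then $N=O(KJ^2)$ is an integer multiple of $K$. The constants are chosen to keep the proof short.

\begin{algorithm}[htpb]
\caption{Multilevel momentum method for GAVE\label{alg}}
\begin{algorithmic}
\Require $A,B\in\R^{m\times n}$, $b\in\R^m$, $\xin\in\R^n$, $\nu>0$, and integers $J,T\ge1$.
\State Define the parameters by~\eqref{par}, set $\bar x=\xin$, and perform $T$ epochs of Steps 1--4.
\begin{enumerate}
\item[1:] Set $s^0=0$ and $k=0$.
\item[2:] For every $j\in\{0,\dots,J\}$ such that $2^j$ divides $k$, apply an $\eta$-solver at level $\lambda_j$ to $s^k$, and overwrite $u_j$ with the first $n$ entries of its output.
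\item[3:] Set $x^k=\bar x-t\sum_{j=0}^J2^{-j}u_j$.
\item[4:] If $k=N$, set $\bar x=x^N$ and end the epoch. Otherwise set
\[
s^{k+1}=\theta s^k+(Ax^k-B|x^k|-b),
\]
increase $k$ by one, and go to Step 2.
\end{enumerate}
\Ensure $\xout=\bar x$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
As in RIM, the linear problems change during the iteration. Each call in Step 2, however, sees a fixed consistent system, even when $m>n$. The optimal value zero used by the Polyak step-size is therefore correct, and the orthogonality behind~\eqref{hb} is retained. No rank condition on $A^\top S$ is needed.
\end{remark}

\subsection{Convergence analysis}

In this subsection, suppose that Assumption~\ref{ass} holds and that
\begin{equation}\label{valid}
\nu\le\mu,\qquad K\nu\ge\|B\|_2 .
\end{equation}
Let $x^*$ be the solution from Lemma~\ref{lem:basic}. On the space $\cR$, define
\[
Q_j:=(A^\top A+\lambda_j^2I)^{-1}A^\top A,\qquad
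\Pi:=\sum_{j=0}^J2^{-j}Q_j,\qquad
\langle h,h'\rangle_*:=\langle h,\Pi^{-1}h'\rangle .
\]
We write $\|\cdot\|_*$ for the corresponding vector and operator norms. We have $0\preceq Q_j\preceq I$. Also $Q_J\succeq\frac12I$, because $\lambda_J=\nu\le\sigma_{\min}(A)$. Hence
\begin{equation}\label{equiv}
\frac1{2K}I\preceq\Pi\preceq2I,\qquad
\tfrac12\|h\|_2^2\le\|h\|_*^2\le2K\|h\|_2^2\quad(h\in\cR).
\end{equation}

\begin{lemma}\label{lem:eb}
Every $x\in\xin+\cR$ satisfies $\|x-x^*\|_*\le480KJ\,\|\Pi G(x)\|_*$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}, $G(x)=Z(x-x^*)$, where $Z$ is the restriction of $I-CD$ to $\cR$ for some $D\in[-I,I]$. We must bound $\|X^{-1}\|_*$ for $X:=\Pi Z$.

We start with the Euclidean norm. Let $\Sigma=(A^\top A)^{1/2}$ on $\cR$. By~\eqref{mu}, $Z$ is invertible, and both $\|Z^{-1}\Sigma^{-1}\|_2$ and $\|Z^{-1}A^\dagger\|_2$ are at most $1/\mu$. The identity $Z^{-1}=I+Z^{-1}A^\dagger BD$ on $\cR$ then gives $\|Z^{-1}\|_2\le1+K$.

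An eigenvalue $\sigma\ge\nu$ of $\Sigma$ corresponds to the eigenvalue
\[
\pi(\sigma)=\sum_{j=0}^J2^{-j}\frac{\sigma^2}{\sigma^2+\lambda_j^2}
\]
of $\Pi$. If $\sigma\ge\lambda_0$, then $\pi(\sigma)\ge1/2$. Otherwise $\lambda_j\le\sigma<2\lambda_j$ for some $j$, and $\pi(\sigma)\ge2^{-j-1}\ge\sigma/(4K\nu)$. In both cases $1/\pi(\sigma)\le4(1+K\nu/\sigma)$. Thus $\Pi^{-1}=(I+K\nu\Sigma^{-1})E$ with $\|E\|_2\le4$, and
\[
\|X^{-1}\|_2=\|Z^{-1}\Pi^{-1}\|_2\le4(1+K+K\nu/\mu)\le10K .
\]

Now put $Y=X^{-1}/(10K)$. Then $\|Y^i\|_2\le1$ for all $i\ge0$, and~\eqref{equiv} gives $\|Y^i\|_*\le2\sqrt K\le2^{2J}$. Furthermore, $\langle Xh,h\rangle_*=\langle Zh,h\rangle\ge0$ for all $h\in\cR$, so also $\langle Yh,h\rangle_*\ge0$. Lemma~\ref{lem:markov} with $q=2J$ yields $\|Y\|_*\le48J$.
\end{proof}

\begin{theorem}\label{thm:conv}
Suppose that Assumption~\ref{ass} and~\eqref{valid} hold. For any choice of $\eta$-solvers, in particular for those in Lemma~\ref{lem:solver}, Algorithm~\ref{alg} satisfies
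\[
\E\|\xout-x^*\|_2^2\le4K\cdot16^{-T}\,\|\xin-x^*\|_2^2 .
\]
\end{theorem}

\begin{proof}
Every $u_j$ lies in $\cR$, so all iterates lie in $\xin+\cR$. Consider one epoch, condition on its starting point $\bar x$, and put $R=\|\bar x-x^*\|_*$. By~\eqref{equiv}, it suffices to prove
\begin{equation}\label{goal}
\E\|x^N-x^*\|_*^2\le R^2/16 .
\end{equation}

\emph{Step 1: the target of the epoch.} By strong monotonicity, there is $\hat x\in\xin+\cR$ with
\begin{equation}\label{target}
G(\hat x)+\gamma\Pi^{-1}(\hat x-\bar x)=0 .
\end{equation}
Inequality~\eqref{coco} gives $\gamma\langle\bar x-\hat x,\hat x-x^*\rangle_*=\langle G(\hat x),\hat x-x^*\rangle\ge0$. This proves the first of the bounds
\begin{equation}\label{hat}
\|\bar x-\hat x\|_*\le R,\qquad\|\hat x-x^*\|_*\le480KJ\gamma R\le R/10 .
\end{equation}
The second follows from the first and Lemma~\ref{lem:eb}.

\emph{Step 2: a virtual iterate.} Let $v^k=A^\dagger s^k$. An exact solver at level $\lambda_j$ would return $u_j=Q_jv^k$. If all levels were exact and up to date, the iterate would therefore be $y^k:=\bar x-t\Pi v^k$. Define
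\[
e^k=y^k-\hat x,\qquad\delta^k=x^k-y^k,\qquad g^k=G(x^k)-G(\hat x),\qquad d^k=v^{k+1}-v^k .
\]
The update of $s^k$ and~\eqref{target} give
\[
d^k=G(x^k)-t\gamma v^k=g^k+\gamma\Pi^{-1}e^k,\qquad e^{k+1}=e^k-t\Pi d^k .
\]
Since $e^k=(x^k-\hat x)-\delta^k$, inequality~\eqref{coco} implies
\[
\langle g^k,e^k\rangle\ge\tfrac12\|g^k\|_2^2-\|g^k\|_2\|\delta^k\|_2\ge\tfrac14\|g^k\|_2^2-\|\delta^k\|_2^2 .
\]
By~\eqref{equiv} and $K\gamma\le1$, we also have $\|d^k\|_2^2\le2\|g^k\|_2^2+4\gamma\|e^k\|_*^2$. Consequently,
\[
\langle d^k,e^k\rangle=\langle g^k,e^k\rangle+\gamma\|e^k\|_*^2
\ge\tfrac18\|d^k\|_2^2+\tfrac\gamma2\|e^k\|_*^2-\|\delta^k\|_2^2 .
\]
Insert this into $\|e^{k+1}\|_*^2=\|e^k\|_*^2-2t\langle d^k,e^k\rangle+t^2\langle d^k,\Pi d^k\rangle$. Using $\Pi\preceq2I$ and $t\le1/16$, we obtain
\begin{equation}\label{onestep}
\|e^{k+1}\|_*^2\le\theta\|e^k\|_*^2-\tfrac t8\|d^k\|_2^2+2t\|\delta^k\|_2^2 .
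\end{equation}

\emph{Step 3: the delays.} At time $k$, level $j$ was last refreshed at time $k_j=2^j\lfloor k/2^j\rfloor$. Thus $\delta^k=a^k+\xi^k$, where
\[
a^k=t\sum_{j=1}^J2^{-j}Q_j\sum_{i=k_j}^{k-1}d^i,\qquad
\xi^k=t\sum_{j=0}^J2^{-j}(Q_jv^{k_j}-u_j).
\]
Here $a^k$ comes from the delays and $\xi^k$ from the errors of the solvers. Since $k-k_j<2^j$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{lag}
\|a^k\|_2^2\le t^2J\sum_{j=1}^J2^{-j}\sum_{i=k_j}^{k-1}\|d^i\|_2^2 .
\end{equation}
For $0\le l\le N$, put $W_l=\sum_{i<l}\theta^{l-1-i}\|d^i\|_2^2$. For fixed $j$, an index $i$ occurs in~\eqref{lag} for at most $2^j$ values of $k$, all of which satisfy $0<k-i\le K$. Moreover, $\theta^{-K}\le2$. It follows that
\begin{equation}\label{lagsum}
\sum_{k<l}\theta^{l-1-k}\|a^k\|_2^2\le2t^2J^2W_l=\frac{W_l}{128},
\qquad
\|a^l\|_2^2\le2t^2JW_l=\frac t8W_l .
\end{equation}
Multiply~\eqref{onestep} by $\theta^{l-1-k}$ and sum over $k<l$. We have $\|\delta^k\|_2^2\le2\|a^k\|_2^2+2\|\xi^k\|_2^2$, and $\|e^0\|_*\le R$ by~\eqref{hat}. The first bound in~\eqref{lagsum} therefore yields
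\[
\|e^l\|_*^2+\Big(\frac t8-\frac t{32}\Big)W_l\le\theta^lR^2+4t\sum_{k<l}\|\xi^k\|_2^2 .
\]
With the second bound in~\eqref{lagsum}, this gives
\begin{equation}\label{energy}
\|e^l\|_*^2+\tfrac12\|a^l\|_2^2\le\theta^lR^2+4t\sum_{k<l}\|\xi^k\|_2^2 .
\end{equation}

\emph{Step 4: the errors of the solvers.} For a random vector $w$, write $\rms{w}=(\E\|w\|_2^2)^{1/2}$, and define $\rms{w}_*$ in the same way. We have $F(x)=A(x-x^*)-B(|x|-|x^*|)$, $\|M_{\lambda_j}^\dagger A\|_2\le1$ and $\|M_{\lambda_j}^\dagger B\|_2\le\|B\|_2/\nu\le K$. Hence $\|M_{\lambda_j}^\dagger F(x)\|_2\le2K\|x-x^*\|_2$. Since $s^k=\sum_{i<k}\theta^{k-1-i}F(x^i)$, the definition of an $\eta$-solver and Minkowski's inequality give
\begin{equation}\label{inner}
\rms{\xi^k}\le2t\eta\cdot\frac{2K}{t\gamma}\max_{i<k}\rms{x^i-x^*}
\le\frac\gamma4\max_{i<k}\rms{x^i-x^*},
\end{equation}
where an empty maximum is zero.

We show by induction that $\rms{x^l-x^*}\le4R$ for $0\le l\le N$. Suppose that this holds for all indices below $l$. Then~\eqref{inner} gives $\rms{\xi^k}\le\gamma R$ for $k\le l$. Since $4tN\gamma^2=20\gamma\le0.002$, inequality~\eqref{energy} implies
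\begin{equation}\label{final}
\rms{e^l}_*^2+\tfrac12\rms{a^l}^2\le(\theta^l+0.002)R^2 .
\end{equation}
Now $x^l-x^*=e^l+(\hat x-x^*)+a^l+\xi^l$. By~\eqref{equiv}, \eqref{hat} and~\eqref{final},
\[
\rms{x^l-x^*}\le(1.42+0.15+1.42+\gamma)R\le4R,
\]
which completes the induction.

At time $N$ all levels are refreshed, so $a^N=0$. Also $\theta^N\le\exp(-5)<0.007$, so~\eqref{final} gives $\rms{e^N}_*\le R/10$. Therefore
\[
\rms{x^N-x^*}_*\le R/10+R/10+\sqrt{2K}\gamma R\le R/4 .
\]
This is~\eqref{goal}.
\end{proof}

\subsection{Complexity}

\begin{theorem}\label{thm:cost}
Suppose that Assumption~\ref{ass} holds. Let $\varepsilon\in(0,1)$ and $\nu\in[\mu/2,\mu]$. Let $J$ be the least positive integer with $2^J\nu\ge\|B\|_2$, and let $T=J+\lceil\log_2(1/\varepsilon)\rceil$. Then $J=O(\log(2+\|B\|_2/\mu))$, and Algorithm~\ref{alg} attains
\[
\E\|\xout-x^*\|_2^2\le\varepsilon^2\|\xin-x^*\|_2^2
\]
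at the following cost.
\begin{enumerate}[label=(\roman*)]
\item With the solver of Lemma~\ref{lem:solver}(i), the algorithm is deterministic. It uses $O(\kappa J^4T)$ products with $A$ and $A^\top$, and $O((1+\|B\|_2/\mu)J^2T)$ products with $B$. The total is
\[
O\big(\kappa\log^4(2\kappa)\log(2\kappa/\varepsilon)\big).
\]
\item With the solver of Lemma~\ref{lem:solver}(iii), the number of times that it reads a row of $A$ or $B$ is
\[
O\Big(\Big(m+\frac{\sqrt m\,\|A\|_F+m\|B\|_2}{\mu}\Big)J^4T\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The accuracy follows from Theorem~\ref{thm:conv}, since $4K\cdot16^{-J}\le1$. By the choice of $J$, we have $K=O(1+\|B\|_2/\mu)$. Also $\log(1/\eta)=O(J)$.

An epoch evaluates $F$ exactly $N=O(KJ^2)$ times. Apart from the trivial calls at $k=0$, it calls the solver at level $\lambda_j$ exactly $2^{-j}N$ times. Suppose that a call at level $\lambda$ costs $O((\alpha+\beta/\lambda)J)$. Since $2^{j}\lambda_j=K\nu$, the calls in one epoch cost
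\[
O\Big(NJ\sum_{j=0}^J\Big(2^{-j}\alpha+\frac{\beta}{K\nu}\Big)\Big)
=O\Big(\alpha KJ^3+\frac\beta\nu J^4\Big).
\]
For (i), take $(\alpha,\beta)=(1,\|A\|_2)$. For (ii), take $(\alpha,\beta)=(m,\sqrt m\|A\|_F)$, and note that an evaluation of $F$ reads $2m$ rows.
\end{proof}

\begin{remark}
Let $m=n$ and $\|B\|_2<\sigma:=\sigma_{\min}(A)$. When single rows are sampled in proportion to their squared norms, the contraction factor in~\cite{Chen2026} gives a bound of order $\|A\|_F^2/(\sigma^2-\|B\|_2^2)$ row accesses per digit. By Example~\ref{ex:gap}, Theorem~\ref{thm:cost}(ii) gives order $\sqrt n\|A\|_F/(\sigma-\|B\|_2)$, up to logarithms. The gain is the factor $\|A\|_F/(\sqrt n\,\sigma)$, the same as for the accelerated Kaczmarz method on linear systems.
\end{remark}

The value of $\mu$ need not be known.

\begin{corollary}
Suppose that Assumption~\ref{ass} holds and that a number $L\ge\|A\|_2+\|B\|_2$ is given. Put $\bar\kapp=L/\mu$ and let $\varepsilon\in(0,1)$. Without knowledge of $\mu$, one can deterministically find $x$ with $\|F(x)\|_2\le\varepsilon\|F(\xin)\|_2$ using $O(\bar\kappa\log^4(2\bar\kappa)\log(2\bar\kappa/\varepsilon))$ products with $A$, $A^\top$ and $B$.
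\end{corollary}

\begin{proof}
For $J=1,2,\dots$, run Algorithm~\ref{alg} from $\xin$ with $\nu=L/K$, $T=\lceil\log_2(2K/\varepsilon)\rceil$ and the solver of Lemma~\ref{lem:solver}(i), using $L$ as a bound for $\|A\|_2$. Stop when the output has the required residual. The count in the preceding proof shows that trial $J$ costs $O(KJ^4T)$ products, whether or not $\nu\le\mu$.

Once $K\ge\bar\kappa$, condition~\eqref{valid} holds. The map $F$ is $L$-Lipschitz, and $\|F(\xin)\|_2\ge\mu\|\xin-x^*\|_2$. Theorem~\ref{thm:conv} then gives
\[
\|F(\xout)\|_2\le2K^{3/2}4^{-T}\|F(\xin)\|_2\le\varepsilon\|F(\xin)\|_2 .
\]
The cost bounds of the trials grow at least geometrically, so their sum has the stated order.
\end{proof}

\section{Limits of direct momentum}\label{sec:lower}

Throughout this section the sketches are $S_k=I$.

\subsection{Divergence of adaptive momentum}

\begin{proposition}\label{prop:diverge}
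There are GAVEs with $A=I\in\R^{4\times4}$ and arbitrarily small $\|B\|_2$ on which RIM-PS with adaptive momentum, from a suitable starting point, is well defined and satisfies
\[
\|x^{k+1}-x^*\|_2=2\|x^k-x^*\|_2>0\qquad\text{for all }k\ge1 .
\]
\end{proposition}

\begin{proof}
Let $\beta=4^{-l}$ for an integer $l\ge2$. The vectors $f_1=(1,1,1,0)^\top$ and $f_2=(0,0,0,\sqrt3)^\top$ are orthogonal and have equal length. Set
\[
B=\beta(2f_1+f_2)\,(1,-2,1,0),\qquad b=x^*=(-1,-2,-3,0)^\top .
\]
Then $\|B\|_2=\sqrt{90}\,\beta$ and $B|x^*|=0$, so $x^*$ is the solution. At the point $x^*+uf_1+vf_2$ we have
\[
F=(u-2\beta\phi(u))f_1+(v-\beta\phi(u))f_2,\qquad\phi(u)=|u-1|-2|u-2|+|u-3| .
\]
Here $\phi(2)=2$, and $\phi$ vanishes outside $(1,3)$.

Start at $(u,v)=(2,2\beta)$. The first direction is $(2-4\beta)f_1$, and the first step leads to $(4\beta,2\beta)$. As long as $\phi(u)=0$ and $uv\ne0$, the directions in~\eqref{hb} then alternate between $vf_2$ and $uf_1$. The corresponding updates are
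\[
v\leftarrow v-\frac{u^2+v^2}{v}=-\frac{u^2}v,\qquad u\leftarrow-\frac{v^2}u .
\]
They produce $(4\beta,-8\beta)$, then $(-16\beta,-8\beta)$, and so on. Each step doubles the error, and every two steps multiply $(u,v)$ by $-4$. Thus $|u|$ is always an integer power of $4$, so $u\notin(1,3)$ and the pattern continues forever.
\end{proof}

On these examples, RIM-PS without momentum is the iteration $x^{k+1}=B|x^k|+b$. It contracts the error by the factor $\|B\|_2$ in every step.

\subsection{A quadratic lower bound}

A \emph{direct momentum method} is an iteration
\[
x^{k+1}=x^k-\sum_{i=0}^k\alpha_{k,i}A^\top F(x^i),
\]
in which the real coefficients $\alpha_{k,i}$ are arbitrary functions of $A$, $B$ and $F(x^0),\dots,F(x^k)$. This covers constant, Polyak and Chebyshev step-sizes, heavy-ball and Nesterov momentum, and Gearhart--Koshy searches over any number of these directions. The proof below uses the classical link between polynomial iterations and potential theory~\cite{Driscoll1998}.

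\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,\tau_0>0$ with the following property. For every direct momentum method, every $\tau\in(0,\tau_0]$ and every $k\ge1$, there are a square GAVE with $\|A^{-1}B\|_2<1$ and $\kappa\le2/\tau$, and a point $x^0\ne x^*$, such that
\[
\|x^k-x^*\|_2\ge\exp(-c_0k\tau^2)\,\|x^0-x^*\|_2 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: admissible eigenvalues.} Consider the compact set
\[
\Gamma=\{\sigma(\sigma-\beta):\ \sigma\in[\tau,1],\ \beta\in\mathbb C,\ |\beta|\le\sigma-\tau\}.
\]
We claim that $\Gamma$ contains every $z\ne0$ with
\begin{equation}\label{region}
\re z\ge\tfrac32\max\{(\tau|z|)^{2/3},\,|z|^2\}.
\end{equation}
Such a point has $|z|\ge\tau^2$, so $\sigma=\min\{1,(|z|^2/\tau)^{1/3}\}$ lies in $[\tau,1]$. In either case of this minimum, \eqref{region} gives $\re z\ge|z|^2/(2\sigma^2)+\sigma\tau$. Hence
\[
|z-\sigma^2|^2\le\sigma^4-2\sigma^3\tau\le\sigma^2(\sigma-\tau)^2,
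\]
which proves the claim.

\emph{Step 2: a curve in $\Gamma$.} Let $c=10^4$. On the half-plane $\re w\ge0$, define
\[
\chi(w)=c\,\tau^{2/3}(w+\tau^2)^{2/3},\qquad\psi(w)=\frac{\chi(w)-w}{4(1-w)},
\]
using the principal branch. We check that, for small $\tau$, the point $z=\psi(\mathrm iy)$ is nonzero and satisfies~\eqref{region} for every real $y$.

First let $|y|\le1/4$ and put $a=|\chi(\mathrm iy)|>0$. For small $\tau$ we have $a\le1/3$. Since $|\arg\chi|\le\pi/3$,
\[
\re z=\frac{\re\chi-y\im\chi+y^2}{4(1+y^2)}\ge\frac{a/4+y^2}{4(1+y^2)},
\qquad
|z|^2\le\frac{a^2+y^2}{8(1+y^2)} .
\]
These bounds give $\re z\ge\frac32|z|^2$ and $\re z\ge a/17$. Moreover, $a\le c|\mathrm iy+\tau^2|$, so $|z|\le\frac{c+1}4|\mathrm iy+\tau^2|$. Thus
\[
\tfrac32(\tau|z|)^{2/3}\le\tfrac32\Big(\frac{c+1}4\Big)^{2/3}\frac ac\le\frac a{17}\le\re z .
\]

Next let $|y|\ge1/4$. As $\tau\to0$, the point $z$ converges uniformly in $y$ to $z_0=-\mathrm iy/(4(1-\mathrm iy))$. This limit satisfies $|z_0|\le1/4$ and $\re z_0=4|z_0|^2\ge1/68$. So~\eqref{region} again holds for small $\tau$.

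\emph{Step 3: a bound for polynomials.} We have $\chi(0)>0$ and $\chi(4c^3\tau^2)\le4c^3\tau^2$. Hence $\psi(w_0)=0$ for some $w_0\in(0,4c^3\tau^2]$, and $w_0\le1/2$ for small $\tau$. Let $P$ be a polynomial of degree at most $k$ with $P(0)=1$. The function
\[
f(w)=P(\psi(w))\Big(\frac{1-w}{1+w}\Big)^k
\]
has a removable singularity at $w=1$. It is bounded and analytic in the half-plane, and continuous up to the imaginary axis, where $|f|=|P\circ\psi|$. Let $\omega$ be the image under $\psi$ of the Poisson measure of the point $w_0$. By Step 2, $\omega$ is a probability measure on $\Gamma$. Poisson's formula and Jensen's inequality give
\begin{equation}\label{poly}
\int|P|^2\,d\omega\ge|f(w_0)|^2=\Big(\frac{1-w_0}{1+w_0}\Big)^{2k}\ge\exp(-2c_0k\tau^2),
\end{equation}
with $c_0=12c^3$. The integral depends on $\omega$ only through the moments of $z^i\bar z^j$ with $i,j\le k$. By Carath\'eodory's theorem, we may thus replace $\omega$ by a measure with finitely many atoms $z_l=\sigma_l(\sigma_l-\beta_l)\in\Gamma$, of masses $\omega_l$, so that~\eqref{poly} still holds for all such $P$.

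\emph{Step 4: the equation.} Identify $\R^2$ with $\mathbb C$. Let $A$ and $B$ be block diagonal, with $l$-th blocks given by multiplication by $\sigma_l$ and $\beta_l$. Then $\|A\|_2,\|B\|_2\le1$ and $\|A^{-1}B\|_2\le1-\tau$. For every $D\in[-I,I]$, the singular values of the $l$-th block of $A-BD$ are at least $\sigma_l-|\beta_l|\ge\tau$. Hence $\mu\ge\tau$ and $\kappa\le2/\tau$.

Let $e^0$ be the unit vector whose $l$-th block is $\sqrt{\omega_l}$. Generate $e^1,\dots,e^k$ by the given method, supplying $(A-B)e^i$ as the $i$-th residual. Then $e^k=P(A^\top(A-B))e^0$ for a real polynomial $P$ of degree at most $k$ with $P(0)=1$. By~\eqref{poly},
\[
\|e^k\|_2^2=\sum_l\omega_l|P(z_l)|^2\ge\exp(-2c_0k\tau^2).
\]
Finally, choose $x^*$ with all entries larger than $\max_{i\le k}\|e^i\|_2$. Put $b=(A-B)x^*$ and $x^0=x^*+e^0$. All points $x^*+e^i$ are positive, so $F(x^*+e^i)=(A-B)e^i$. By induction, these points are the iterates of the method on this GAVE.
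\end{proof}

Theorem~\ref{thm:cost} applies to all of these instances. Algorithm~\ref{alg} escapes the lower bound because it also multiplies by $A$ alone, and not only as part of an evaluation of $F$.

\section{Conclusion}\label{sec:conclusion}

We have shown that a GAVE satisfying Assumption~\ref{ass} can be solved with as many matrix--vector products as a linear system of the same condition number requires in the worst case, up to logarithmic factors. Polyak steps with momentum achieve this when they are applied to a hierarchy of consistent regularized systems. Applied directly, the adaptive rule can diverge, and no direct momentum method attains this rate on the whole class.

Some questions remain. For general sketches we prove linear convergence but no acceleration, and the accelerated row-action bound uses Nesterov-type momentum. It would be useful to reduce the logarithmic factors and to replace $m\|B\|_2$ by $\sqrt m\|B\|_F$ in that bound. We also do not know whether a nearly linear dependence on $\kappa$ is possible for uniquely solvable square GAVEs that are not monotone. Finally, our constants are large, and we have not tested the method numerically.

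\end{document}
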